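# Provably Accurate Self-Labeling under the Cluster Assumption, in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-labeling methods for unsupervised *Domain Adaptation* (DA) look for a classifier that agrees with a source hypothesis and has a large margin on unlabeled target data. Outside special models, their accuracy guarantees assume that this nonconvex problem has been solved. In this article, we determine the cost of solving it. Suppose that the target is a mixture of clusters with Poincaré constant $\sigma^2$, and that the source hypothesis beats chance on each cluster. Suppose also that the labels are given, with margin $\gamma$, by a vote of any number of oblique weak hypotheses, or by a constant-depth network of any width. Our algorithm, TrimSL, reaches true target error $\varepsilon$ in time $\exp(\tilde O(1+\sigma^2/\gamma^2))$, where $\tilde O$ hides polylogarithmic factors in the dimension, $1/\varepsilon$ and the other parameters. If the target separator is a hyperplane within angle $\rho$ of the source one, the time drops to $\exp(\tilde O(1+\rho^2\sigma^2/\gamma^2))$. The quadratic exponent is necessary for statistical query algorithms, even when the target is an exact rotation of the source, and for all algorithms under a lattice-type assumption. The key step shows that a Poincaré distribution has certifiably subgaussian moments once a tiny fraction of it is removed. As a by-product, halfspaces are agnostically learnable under any isotropic log-concave distribution in time $\exp(\tilde O(1/\varepsilon^2))$.

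**Keywords:** Domain Adaptation; Self-Labeling; Voting Classifiers; Cluster Assumption

## 1. Introduction

In unsupervised DA, a learner holds labeled source data and must classify a target distribution that it only observes without labels. A common strategy is *self-labeling*: the source classifier proposes labels, and the decision boundary is then moved into regions of low target density.

Habrard, Peyrache & Sebban (2016) turned this strategy into a boosting algorithm, SLDAB, which builds a vote under margin constraints on the target. They proved that an empirical pseudo-margin loss vanishes. They also observed that the true error decreases on rotated data, less well as the angle grows. They left open a guarantee on the true target risk, and the efficient construction of suitable, possibly oblique, weak hypotheses. Behind both lies one question: *when the target has a margin, can the correct labels be found, and how does the cost depend on the margin and on the rotation?*

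The statistical side of this question is now understood. If the target clusters are well connected, a global minimizer of a self-labeling objective is accurate (Wei et al., 2021). Algorithms with such a guarantee have required much more, such as rotational symmetry, product structure or widely separated means.

In this paper, we give an algorithm that needs no distributional assumption beyond connectivity and the margin. Its cost is governed by
$$\kappa=\max\{1,\ \rho\sigma/\gamma\}.$$
Here $\gamma$ is the margin, $\sigma^2$ is the Poincaré constant of the clusters, and $\rho\le1$ is the distance from the target directions to those known from the source. The value $\rho=1$ is always allowed. We prove an upper bound $\exp(\tilde O(\kappa^2))$, independent of the number of voters, and lower bounds with the same power of $\kappa$. In particular, a rotation of polylogarithmically many times $\gamma/\sigma$ is corrected in quasi-polynomial time, even for inverse polynomial margin and error. A polynomially larger rotation cannot be corrected that fast, in the models of our lower bounds.

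Section 2 reviews related work and Section 3 gives the intuition. Section 4 contains the definitions. TrimSL (*Trimmed Self-Labeling*) is described in Section 5 and analyzed in Section 6. Section 7 proves the lower bounds, Section 8 discusses the guarantees, and Section 9 concludes.

## 2. Related Work

### 2.1. Theoretical Results in Self-Labeling

The bound of Ben-David et al. (2010) controls the target error of a source hypothesis by a divergence and an ideal joint error. It can show that this hypothesis is weakly accurate, but it does not say how to improve it. Wei et al. (2021) and Cai et al. (2021) show that, under an expansion condition, fitting pseudo-labels with a consistency penalty removes their errors. Our Theorem 3 is a variant of their results. These works do not solve the optimization problem.

Without distributional assumptions, maximizing an unlabeled margin is NP-hard (Karnin et al., 2012). The exact algorithm of that paper is exponential in the squared ratio of data radius to margin, which can be $d\sigma^2/\gamma^2$ or more here.

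### 2.2. Algorithmic Contributions

**Structured targets.** Linear self-training has been analyzed under shifts smaller than the margin (Kumar et al., 2020), with Gaussian spurious features (Chen et al., 2020), and on rotationally symmetric mixtures from a small initial error (Frei et al., 2022). Cao & Vempala (2023) find a deleted band in polynomial time in affine images of symmetric log-concave product distributions. Kothari et al. (2018) and Liu & Li (2022) cluster mixtures of Poincaré distributions whose means are far apart compared with $\sigma$. Our clusters may have equal means.

**Polynomial regression.** Our fitting step follows Kalai et al. (2008). Polynomial approximation handles low-dimensional concepts with a margin when the tails are strictly lighter than exponential (Chandrasekaran et al., 2024). For general log-concave distributions, the degree bounds known to us are exponential in the inverse accuracy (Kane et al., 2013), so the time is doubly exponential. For networks on bounded inputs, the power of the inverse accuracy in the exponent grows with the depth (Goel et al., 2017). We avoid both losses.

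**Borrowed tools.** Lemma 2 is the known contraction behind the proximal sampler (Chen et al., 2022). Lemma 4 uses the forward–backward martingale idea (Lyons & Zheng, 1988; Naor et al., 2006) for a logarithmic number of steps. It is related to the norm comparisons of Eldan & Lehec (2014) and Naor (2017). Deriving sum-of-squares certificates from a Gaussian comparison is an idea of Diakonikolas et al. (2025). Our lower bounds use hidden-direction distributions (Diakonikolas et al., 2017; Bruna et al., 2021).

## 3. Intuition behind TrimSL

A classifier that is stable under small Gaussian noise is almost constant on each cluster. Among such classifiers, the true labeling agrees best with the source hypothesis. Stability and agreement both have convex relaxations, so it is enough to find a small vector space of functions that approximates the true labeling.

Polynomials are the natural choice, but a Poincaré inequality only gives exponential tails. Under the two-sided exponential law, the error of degree-$m$ approximation of Lipschitz functions decays like $1/\log m$ (Lubinsky, 2007). One would like to cut off the tails in the relevant directions, but these directions are unknown.

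We show that the tails can be cut off *in all directions at once*. Repeatedly adding Gaussian noise to a point and resampling it gives a chain that contracts linear statistics geometrically. The total displacement of this chain is the difference of two Gaussian vectors. A cluster is therefore dominated by a Gaussian, up to a rarely significant remainder, and a semidefinite program can decide which points to discard.

After trimming, moments of order $m$ have scale about $\sigma\sqrt m$. A multiscale construction approximates any vote over this range with degree about $\rho\sigma\sqrt m/\gamma$. This is at most $m$ once $m$ is about $\kappa^2$.

## 4. Definitions and Notations

We write $|\cdot|$ for the Euclidean norm and $G,G'$ for independent standard Gaussian vectors in $\mathbb R^d$. A target example is $(X,y)\sim\mathcal T$ with $y\in\{-1,+1\}$. The error of a possibly randomized classifier $H$ is $\epsilon_{\mathcal T}(H)=\Pr[H(X)\ne y]$.

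**Definition 1 (Cluster).** The law of $X$ is a *$\sigma$-cluster* if $\operatorname{Var}\varphi(X)\le\sigma^2\,\mathbb E|\nabla\varphi(X)|^2$ for every smooth bounded $\varphi$ with bounded gradient.

A $\sigma$-cluster has covariance at most $\sigma^2I$, and adding $\tau G$ to it gives a $\sqrt{\sigma^2+\tau^2}$-cluster. Isotropic log-concave distributions are clusters with $\sigma^2=O(\log 2d)$ (Klartag, 2023). Lipschitz images of clusters are clusters, so curved shapes such as moons are allowed.

**Definition 2 (Votes and networks).** Let $V\subseteq\mathbb R^d$ be a subspace of dimension $p\ge0$. The class $\mathcal N_0$ consists of the functions $\langle w,x\rangle+w_0$ with $|w|\le1$ and $\operatorname{dist}(w,V)\le\rho$. The class $\mathcal N_{l+1}$ consists of the finite sums
$$\sum_r\beta_r\,\psi_r(f_r(x)),\qquad \sum_r|\beta_r|\le1,\quad f_r\in\mathcal N_l,\quad \psi_r:\mathbb R\to\mathbb R\ \text{1-Lipschitz}.$$

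Thus $\mathcal N_1$ contains the normalized votes of real-valued oblique stumps, with any number of voters. The subspace $V$ holds the directions learned on the source. Taking $V=\{0\}$ and $\rho=1$ imposes no restriction on the directions.

By induction, any $f\in\mathcal N_L$ with first-layer vectors $w_r$ can be written
$$f(x)=\Phi\big((\langle w_r,x\rangle)_r\big),\qquad|\Phi(s)-\Phi(s')|\le\sum_r\lambda_r|s_r-s'_r|,\tag{1}$$
where $\lambda_r\ge0$ and $\sum_r\lambda_r\le1$.

**Definition 3 (Clustered DA problem).** The learner receives unlabeled target examples, a source classifier $h_S$ of any form, the subspace $V$, and parameters for which the following conditions hold.

1. *Clusters.* $\mathcal T=\sum_{j=1}^K\pi_j\mathcal T_j$, and under each $\mathcal T_j$ the law of $X$ is a $\sigma$-cluster.
2. *Margin.* Some $f\in\mathcal N_L$ satisfies $\Pr[y f(X)<\gamma]\le\nu$.
3. *Weak source hypothesis.* Under each $\mathcal T_j$, the label $y$ is constant and $\mathbb E[y\,h_S(X)]\ge\alpha>0$.

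The weights $\pi_j$ and the cluster means $\mu_j$ are unknown and arbitrary. For $\rho\le1$ and an accuracy $\varepsilon\in(0,1)$, put
$$\kappa=\max\{1,\rho\sigma/\gamma\},\qquad \ell=\ln\frac{3dK(1+\sigma/\gamma)}{\alpha\varepsilon}.$$
In Sections 5 and 6 we replace $\rho$ by $\kappa\gamma/\sigma\ge\rho$, which only enlarges $\mathcal N_L$.

**Definition 4 (Certified family).** Fix an even integer $m$. A family of weights $u_i\ge0$ and vectors $a_i$ is *$b$-certified* if the polynomial $b^m|v|^m-\sum_iu_i\langle v,a_i\rangle^m$ is a sum of squares in $v$.

This is a semidefinite constraint on the weights, of size $(2d)^{O(m)}$. It implies $\sum_iu_i\langle v,a_i\rangle^m\le b^m|v|^m$ for all $v$, and it survives any decrease of the weights. Running times are stated up to a polynomial factor in the bit length of the data. We treat convex programs as solved exactly. Accuracy $\eta$ in the normalized objectives below would only change constants.

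## 5. TrimSL Algorithm

Let $C_0$ be a large absolute constant, and let $C_1$ be large in terms of $C_0$ and $L$. Set
$$\eta=e^{-C_0\ell},\qquad \tau=\min\Big\{\sigma,\frac{\gamma}{8\sqrt{\ln(1/\eta)}}\Big\},\qquad \Lambda=2\Big(1+\frac{\sigma^2}{\tau^2}\Big),\qquad t=\Big\lceil\log_2\frac{3dK}{\eta^2}\Big\rceil,$$
$$m=2\big\lceil C_1(\kappa^2+p)\ell^{2L+5}\big\rceil,\qquad b=2\sigma\sqrt{8tm},\qquad B=48b,\qquad n=(2d)^{4m}.$$
Each target point $X$ yields a pseudo-label $z=h_S(X)$ and two noisy copies $Y=X+\tau G$ and $Y'=X+\tau G'$.

> **Algorithm 1: TrimSL**
>
> 1. **Centers.** Draw noisy points $Y_1,\dots,Y_n$. Maximize $\sum_{i,l}u_{il}$ over $u_{il}\in[0,1]$, subject to $\sum_lu_{il}\le\eta n/K$ for every $i$ and to $(u_{il}/n^2,\,Y_i-Y_l)_{i,l}$ being $4b$-certified. Put $c_i=\sum_lu_{il}Y_l/\sum_lu_{il}$, or $c_i=Y_i$ if the row is zero. Keep $\lceil K/\eta\rceil$ of the $c_i$, drawn uniformly with replacement. Let $c(x)$ be the kept center nearest to $x$, and put $\bar x=x-c(x)$.
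> 2. **Cells.** In orthonormal coordinates of $V$, split $[-2B,2B]^p$ into $\lceil16B\sqrt p/\gamma\rceil^p$ equal cubes (one cube if $p=0$). The cell of $x$ is given by $c(x)$ and the cube containing the projection of $\bar x$ on $V$. Points projecting outside all cubes form one overflow cell.
> 3. **Trimming.** Draw $n$ fresh triples $(Y_i,Y_i',z_i)$. Maximize $\sum_iu_i$ over $u_i\in[0,1]$, subject to both $(u_i/n,\bar Y_i)_i$ and $(u_i/n,\bar Y'_i)_i$ being $B$-certified.
> 4. **Self-labeling.** Among functions $Q$ that are polynomials of degree less than $m$ on each cell, minimize by linear programming
> $$\frac1{2n}\sum_iu_i\Big(|Q(Y_i)-z_i|+\Lambda\,|Q(Y_i)-Q(Y_i')|\Big).\tag{2}$$
> 5. **Output.** Draw $\theta$ uniformly in $[-1,1]$ and put $F=\operatorname{sgn}(Q-\theta)$. Return the randomized classifier $H(x)=F(x+\tau G)$.

The cubes have diameter at most $\gamma/4$. Let $N=1+\lceil K/\eta\rceil\lceil16B\sqrt p/\gamma\rceil^p$, which bounds the number of cells, and let $\Gamma=8\rho B/\gamma\ge4$. We have $\Gamma=O(\kappa\sqrt{\ell m})$, $\ln N=O((p+1)(\ell+\ln m))$ and $\ln m=\ln C_1+O_L(\ell)$. Hence, for any prescribed $c_L>0$, a large enough $C_1$ ensures
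$$2^m\ge(dKN\Gamma/\eta)^4,\qquad \Gamma(\ln\Gamma)^{L+1}\ln(1/\eta)\le c_L\,m.\tag{3}$$

## 6. Theoretical Analysis

This section proves our main result.

**Theorem 1.** On every clustered DA problem, TrimSL uses no target label, runs in time
$$\exp\Big(O_L\big((\kappa^2+p)\,\ell^{2L+6}\big)\Big),$$
and returns a classifier with
$$\mathbb E\,\epsilon_{\mathcal T}(H)\le\varepsilon+O\Big(\frac{1+\ell\sigma^2/\gamma^2}{\alpha}\Big)\,\nu .$$
If $L=0$ and $\nu=0$, a hyperplane of expected error at most $\varepsilon$ can be returned within the same time bound.

Below, the constants in terms $O(\eta)$ are absolute and do not depend on $C_0$ or $C_1$.

### 6.1. Upper Bound on the True Target Risk

**Lemma 2.** Let $X$ follow a $\sigma$-cluster and let $Y=X+\tau G$, for any $\tau>0$. For every square-integrable $F(Y)$,
$$\operatorname{Var}\mathbb E[F(Y)\mid X]\le\frac{\sigma^2}{\sigma^2+\tau^2}\operatorname{Var}F(Y).$$

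*Proof.* By density we may assume that $F$ is bounded. Let $\varphi(x)=\mathbb EF(x+\tau G)$. Then $\nabla\varphi(x)=\tau^{-1}\mathbb E[(F(x+\tau G)-\varphi(x))G]$. Cauchy–Schwarz in the direction of the gradient gives $|\nabla\varphi(x)|^2\le\tau^{-2}\operatorname{Var}F(x+\tau G)$. Therefore
$$\operatorname{Var}\varphi(X)\le\frac{\sigma^2}{\tau^2}\big(\operatorname{Var}F(Y)-\operatorname{Var}\varphi(X)\big).\qquad\square$$

For $F:\mathbb R^d\to\{-1,+1\}$, define the self-labeling loss
$$\mathcal L(F)=\Pr[F(Y)\ne z]+\Lambda\Pr[F(Y)\ne F(Y')].$$

**Theorem 3.** Under Conditions 1 and 3, the classifier $H(x)=F(x+\tau G)$ satisfies
$$\alpha\,\epsilon_{\mathcal T}(H)\le\mathcal L(F)-\epsilon_{\mathcal T}(h_S).$$

*Proof.* It suffices to prove this within each cluster. Let $q\le1/2$ be the probability of the minority value of $F(Y)$. Let $e=1$ if the majority value differs from the label of the cluster, and $e=0$ otherwise. By Lemma 2,
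$$\Pr[F(Y)\ne F(Y')]=\tfrac12\,\mathbb E\operatorname{Var}(F(Y)\mid X)\ge\frac{\tau^2}{\sigma^2+\tau^2}\,2q(1-q)\ge\frac{2q}\Lambda .$$
Condition 3 gives $\Pr[F(Y)\ne z]\ge\Pr[y\ne z]+\alpha e-q$. So the loss exceeds $\Pr[y\ne z]$ by at least $\alpha e+q\ge\alpha(e+q)$. The error of $H$ is at most $e+q$. $\square$

### 6.2. Clusters Are Almost Subgaussian

**Lemma 4.** Let $X$ follow a $\sigma$-cluster and let $t\ge1$ be an integer. There are functions $Z,R$ of $X$ with $X-\mathbb EX=Z+R$, such that $\mathbb E|R|^2\le d\sigma^24^{-t}$ and
$$\mathbb E\varphi(Z)\le\mathbb E\varphi(2\sigma\sqrt t\,G)\quad\text{for every convex }\varphi\ge0 .$$

*Proof.* Build a Markov chain $X_0=X,W_1,X_1,\dots,W_t,X_t$ as follows. Put $W_i=X_{i-1}+\sigma G_i$ with fresh standard Gaussian $G_i$. Draw $X_i$ from the conditional law of $X$ given $X+\sigma G=W_i$.

All pairs $(X_{i-1},W_i)$ and $(X_i,W_i)$ have the law of $(X,X+\sigma G)$. The reversed chain therefore has the same law as the chain. In particular, the vectors $\tilde G_i=(W_i-X_i)/\sigma$ are also i.i.d. standard Gaussian. Hence
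$$X_0-X_t=\sigma\sum_i\tilde G_i-\sigma\sum_iG_i$$
is the average of two vectors that each have the law of $2\sigma\sqrt t\,G$. Set $Z=\mathbb E[X_0-X_t\mid X_0]$. Jensen's inequality, applied to the conditional expectation and then to this average, gives the claim on $Z$.

The remainder is $R=\mathbb E[X_t\mid X_0]-\mathbb EX$. By Lemma 2 with $\tau=\sigma$, the operator $A:F\mapsto\mathbb E[F(W_1)\mid X_0]$ has norm at most $2^{-1/2}$ on mean-zero functions. The transition operator of $(X_i)$ is $AA^*$, so it has norm at most $1/2$ on them. Apply its $t$-th power to the $d$ centered coordinates, each of variance at most $\sigma^2$. $\square$

Since $\tau\le\sigma$, the noisy clusters are $\sqrt2\sigma$-clusters. Apply Lemma 4 to each of them. A noisy target point with cluster index $j$ then decomposes as
$$Y=\mu_j+Z+R,\qquad \mathbb E|R|\le\frac{\sigma\eta^2}{2K},\qquad\mathbb E\varphi(Z)\le\mathbb E\varphi(\sigma\sqrt{8t}\,G)\tag{4}$$
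for all convex $\varphi\ge0$.

We next describe certification by duality. Let $\tilde{\mathbb E}$ be a linear functional on forms of degree $m$ in $v$ that is nonnegative on squares. If $P,P'$ are monomials of degree $m/2$, then $|v|^m-P^2$ and $P^2+P'^2\pm2PP'$ are sums of squares. Thus $|\tilde{\mathbb E}PP'|\le\tilde{\mathbb E}|v|^m$. A nonzero $\tilde{\mathbb E}$ can therefore be normalized by $\tilde{\mathbb E}|v|^m=1$, and it is then bounded by 1 on monomials.

The function $M(a)=\tilde{\mathbb E}\langle v,a\rangle^m$ is even, homogeneous of degree $m$, and has two further properties.

- It is convex, because its second derivative along $h$ is $m(m-1)\tilde{\mathbb E}\langle v,a\rangle^{m-2}\langle v,h\rangle^2\ge0$.
- It satisfies $0\le M(a)\le|a|^m$, because $|a|^2|v|^2-\langle v,a\rangle^2$, and hence $|a|^m|v|^m-\langle v,a\rangle^m$, is a sum of squares.

The cone of sums of squares is closed. So $(u_i,a_i)_i$ is $b$-certified if and only if $\sum_iu_iM(a_i)\le b^m$ for every such $M$.

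**Lemma 5.** Let $Z_1,\dots,Z_n$ be independent copies of $Z$ in (4). With probability at least $1-\eta$, the family $(1/n,Z_i)_i$ is $b$-certified.

*Proof.* By convexity and (4),
$$\mathbb EM(Z)\le(\sigma\sqrt{8t})^m(m-1)!!\le(b/2)^m.$$
Uniformly in $M$, the deviation $|\frac1n\sum_iM(Z_i)-\mathbb EM(Z)|$ is at most the sum of the absolute deviations of the $d^m$ entries of the empirical mean of $Z^{\otimes m}$. By Hölder's inequality and (4), each entry of $Z^{\otimes m}$ has second moment at most $2^m(b/2)^{2m}$. The expected sum is thus at most $(\sqrt2d)^m(b/2)^m/\sqrt n\le\eta(b/2)^m$. By Markov's inequality, with probability at least $1-\eta$ all the empirical means are at most $2(b/2)^m\le b^m$. $\square$

### 6.3. Guarantees of the Centering and Trimming Steps

Call a cluster *covered* if some kept center lies within $17b$ of its mean.

**Lemma 6.** The expected total weight of the uncovered clusters is $O(\eta)$.

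*Proof.* Write $Y_i=\mu_{j(i)}+Z_i+R_i$. By Lemma 5 and (4), with probability at least $1-2\eta$ the family $(1/n,Z_i)_i$ is $b$-certified and $\frac1n\sum_i|R_i|\le\sigma\eta/(2K)$. Assume this. Call $i$ *good* if $|R_i|\le\sigma$. At most $\eta n$ indices are not good.

For each good $i$ whose cluster contains at least $\eta n/K$ good indices, spread the mass $\eta n/K$ evenly over those indices. This fills all but $2\eta n$ rows. It is feasible in Step 1, since $\sigma\le b$ and, for the pairs used,
$$M(Y_i-Y_l)\le4^{m-1}\big(M(Z_i)+M(Z_l)+2\sigma^m\big).$$
Hence, in the optimal solution, all but $4\eta n$ rows have mass at least $\eta n/(2K)$.

Let $\|a\|$ be the maximum of $|\langle e,a\rangle|$ over the at most $K^2$ unit vectors $e$ pointing from one cluster mean to another, and 0 if there are none. Then $\|\mu_j-\mu_{j'}\|=|\mu_j-\mu_{j'}|$. By the two certificates and Markov's inequality, all but $7\eta n$ rows $i$ are good, have mass at least $\eta n/(2K)$, and satisfy
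$$\frac1n\sum_lu_{il}\|Y_i-Y_l\|^m\le\frac{K^2(4b)^m}\eta,\qquad\|Z_i\|^m\le\frac{K^2b^m}\eta .$$

Fix such a row. Its normalized weights satisfy $\omega_l\le2Ku_{il}/(\eta n)$. Since $2K^3/\eta^2\le2^m$, we have $\|Z_i\|\le2b$, and Jensen's inequality gives
$$\sum_l\omega_l\|Y_i-Y_l\|\le8b,\qquad\sum_l\omega_l\|Z_l\|\le2b,\qquad\Big|\sum_l\omega_lZ_l\Big|\le2b.$$
The last bound uses the certificate in the direction of $\sum_l\omega_lZ_l$. Also $\sum_l\omega_l|R_l|\le\sigma$. It follows that $\sum_l\omega_l|\mu_{j(i)}-\mu_{j(l)}|\le12b+2\sigma$, and so
$$|c_i-\mu_{j(i)}|\le14b+3\sigma\le17b.$$

Let $a_j$ be the fraction of all rows that lie in cluster $j$ and satisfy $|c_i-\mu_j|\le17b$. The empirical cluster frequencies have expected $\ell_1$ distance at most $\sqrt{K/n}\le\eta$ from $\pi$. Thus $\mathbb E\sum_j|\pi_j-a_j|=O(\eta)$. Given the sample, the expected uncovered weight is at most
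$$\sum_j\pi_je^{-a_jK/\eta}\le\sum_j|\pi_j-a_j|+\sum_ja_je^{-a_jK/\eta}\le\sum_j|\pi_j-a_j|+\eta.\qquad\square$$

**Lemma 7.** The weights of Step 3 satisfy $\mathbb E\big[1-\frac1n\sum_iu_i\big]=O(\eta)$.

*Proof.* Call a fresh point $Y=\mu+Z+R$ *regular* if its cluster is covered, $|R|\le\sigma$, and $|\langle e,Z\rangle|\le2b$ for every unit vector $e$ pointing from one kept center to another. Since $\mathbb E\langle e,Z\rangle^m\le b^m$, each direction fails with probability at most $2^{-m}$. By Lemma 6, (3) and (4), a point is regular with probability $1-O(\eta)$.

Let $Y$ be regular, let $c=c(Y)$, and let $c^*$ be a kept center within $17b$ of $\mu$. Expanding $|Y-c|^2\le|Y-c^*|^2$ gives
$$|c-\mu|^2\le|c^*-\mu|^2+2\langle Z+R,c-c^*\rangle\le(17b)^2+6b\,(|c-\mu|+17b).$$
Hence $|c-\mu|\le23b$ and $|\bar Y-Z|\le24b$. Consequently
$$M(\bar Y)\le2^{m-1}\big(M(Z)+(24b)^m\big).$$
Apply Lemma 5 to both lists of noisy copies. With probability at least $1-2\eta$, the weights $u_i=\mathbf 1[Y_i\text{ and }Y_i'\text{ are regular}]$ are feasible in Step 3. $\square$

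### 6.4. Approximation of Votes and Networks

Composing polynomial approximations layer by layer would multiply their degrees. We need a degree that stays nearly linear in the inverse accuracy.

Let $\mathcal E_k$ be the set of finite sums $\sum_\omega c_\omega e^{\mathrm i\langle\omega,x\rangle}$ with $|\omega|\le k$ and $\sum_\omega|c_\omega|\le e^k$. It is absolutely convex, closed under real parts, and increasing in $k$. Moreover $\mathcal E_k\cdot\mathcal E_{k'}\subseteq\mathcal E_{k+k'}$, and $a\,\mathcal E_k\subseteq\mathcal E_{k+\ln a}$ for $a\ge1$.

Let $\operatorname{tri}$ be the 4-periodic triangle wave equal to the identity on $[-1,1]$. Let $\mathcal G_0=\{\operatorname{tri}\langle v,x\rangle:|v|\le1\}$. Define $\mathcal G_{l+1}$ from $\mathcal G_l$ as in Definition 2, with the extra condition $\psi_r(0)=0$. All these functions are bounded by 1.

**Lemma 8.** For each $l\ge0$ there is a constant $D_l$ with the following property. For every $g\in\mathcal G_l$ and integer $j\ge1$, some real $q\in\mathcal E_k$ with $k=D_l\,2^jj^l$ satisfies $\|g-q\|_\infty\le2^{-j}$.

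*Proof.* By Jackson's theorem, a 4-periodic 1-Lipschitz function bounded by 1 is uniformly within $2^{-j-2}$ of a real trigonometric polynomial $\sum_\xi c_\xi e^{\mathrm i\xi s}$ of degree $O(2^j)$. Each coefficient has modulus at most 2. So $|\xi|\le C2^j$ and $\sum_\xi|c_\xi|\le C2^j$ for an absolute constant $C$. This settles $l=0$.

For the induction step, absolute convexity reduces the claim to a single unit $\psi(g)=(\psi\circ\operatorname{tri})(g)$ with $g\in\mathcal G_l$. Let $q_1,\dots,q_{j+2}$ be the approximations of $g$ with accuracies $2^{-1},\dots,2^{-j-2}$. Put $q_0=0$ and $\Delta_i=q_i-q_{i-1}$, so that $\|\Delta_i\|_\infty\le3\cdot2^{-i}$. Applying Jackson's theorem to $\psi\circ\operatorname{tri}$ shows that $\psi(g)$ is within $2^{-j-1}$ of
$$\sum_\xi c_\xi e^{\mathrm i\xi q_{j+2}}=\sum_\xi c_\xi\prod_{i=1}^{j+2}e^{\mathrm i\xi\Delta_i}.$$

Replace the $i$-th exponential by the first $n_i=\lceil C'(2^{j-i}+j)\rceil$ terms of its Taylor series. For a large absolute constant $C'$, the error in that factor is at most $(e|\xi\Delta_i|/n_i)^{n_i}\le2^{-C'j}$. The total error of this replacement is at most
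$$C2^j\big((1+2^{-C'j})^{j+2}-1\big)\le2^{-j-1}.$$

We have $\xi\Delta_i\in\mathcal E_{k_i}$ with $k_i=D_l2^i(j+2)^l+O(j)$. The result therefore lies in $\mathcal E_k$ with $k=\sum_in_ik_i+O(j)$. Since $\sum_in_i2^i=O(j2^j)$ and $\sum_in_i=O(2^j)$, we get $k=O_l(2^jj^{l+1})$. Take the real part. $\square$

**Lemma 9.** Under Condition 2, there is a function $Q^*$ admissible in Step 4 such that
$$\mathbb E\ \frac1{2n}\sum_iu_i|Q^*(Y_i)-y_i|\le\nu+O(\eta),$$
and the same holds with $Y'_i$ in place of $Y_i$.

*Proof.* By the *mass* of a set of indices we mean the sum of its weights $u_i/n$. Put $Q^*=0$ on the overflow cell. By the certificate, this cell has mass at most $p2^{-m}\le\eta$.

*Reduction to a periodic network.* Fix another cell, with center $c$, and a point $x_0\in V$ in its cube. Let $A=2\rho B$ and $f_0=f(c+x_0)$. Let $\rho v_r$ be the component of $w_r$ orthogonal to $V$, so that $|v_r|\le1$. Define
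$$g(a)=A^{-1}\Big[\Phi\big((\langle w_r,c+x_0\rangle+A\operatorname{tri}\langle v_r,a\rangle)_r\big)-f_0\Big].$$
Recentering and rescaling each activation shows that $g\in\mathcal G_L$.

For $x$ in the cell, put $a=\bar x/(2B)$. Since $|s-\operatorname{tri}s|\le2s^m$, inequality (1) gives
$$|f(x)-f_0-Ag(a)|\le\frac\gamma4+2A\sum_r\lambda_r\langle v_r,a\rangle^m.$$
By the certificate and Markov's inequality, the last term exceeds $\gamma/4$ on a mass of at most $2\Gamma2^{-m}$. Over all cells, this mass is at most $\eta$ by (3).

Next, $|f(Y)-f(X)|\le\tau S$ with $S=\sum_r\lambda_r|\langle w_r,G\rangle|$. Jensen's inequality gives $\mathbb Ee^{S^2/4}\le\sqrt2$, so $\Pr[\tau S>\gamma/4]\le\sqrt2\,\eta$. Therefore, outside an expected mass $\nu+O(\eta)$, each $Y_i$ satisfies in its own cell
$$y_i\big(f_0+Ag(\bar Y_i/2B)\big)\ge\gamma/4.\tag{5}$$

*Approximating the sign.* Let $\chi(s)$ be $4(f_0+As)/\gamma$ clipped to $[-1,1]$. It is $\Gamma$-Lipschitz, so $(\chi(g)-\chi(0))/\Gamma\in\mathcal G_{L+1}$. By Lemma 8, $\chi(g)$ is uniformly within $1/4$ of a real $q\in\mathcal E_{k'}$ with $k'=O_L(\Gamma(\ln\Gamma)^{L+1})$.

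Let $\operatorname{Maj}(s)$ be the expected majority of $h$ independent signs of mean $4s/5$, with $h$ odd. This is a polynomial of degree at most $h$, and the absolute values of its coefficients sum to at most $2^h$. It is bounded by 1 on $[-5/4,5/4]$. By Hoeffding's inequality, for a suitable $h=O(\ln(1/\eta))$ it is within $\eta$ of $\operatorname{sgn}s$ when $3/4\le|s|\le5/4$.

Thus $P=\operatorname{Maj}(q)$ is bounded by 1, and is within $\eta$ of $y_i$ wherever (5) holds. By (3), $P\in\mathcal E_k$ with $k=m/10$.

*Passing to a polynomial.* On the cell, let $Q^*(x)$ be the Taylor polynomial of $P$ at 0 of degree $m-1$, evaluated at $a=\bar x/(2B)$. Then
$$|Q^*(x)-P(a)|\le\sum_\omega|c_\omega|\,\frac{\langle\omega,a\rangle^m}{m!}.$$
By the certificate, the weighted sum of these errors over the cell is at most $e^k(k/2)^m/m!\le2^{-m}$. Over all cells, it is at most $N2^{-m}\le\eta$. Adding the contributions proves the claim. The argument for $Y_i'$ is identical. $\square$

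### 6.5. Minimization of the Self-Labeling Loss

**Theorem 10.** Assume only Conditions 1 and 2. Let $z$ be any observed $\pm1$ label jointly distributed with $(X,y)$, and use any $\Lambda\ge0$. Then TrimSL returns $F$ with
$$\mathbb E\,\mathcal L(F)\le\Pr[y\ne z]+(1+2\Lambda)(\nu+O(\eta)).$$

*Proof.* By Lemma 9 and the triangle inequality, the expected value of (2) at $Q^*$ obeys this bound. So does its minimum.

For real $a,a'$, the threshold $\theta$ separates $a$ from $a'$ with probability at most $|a-a'|/2$. Hence the weighted empirical loss of $F$, averaged over $\theta$, is at most the value of (2). By Lemma 7, removing the weights adds $(1+\Lambda)O(\eta)$ in expectation.

The cells are independent of the fresh triples. Given the cells, $F$ is the sign of an element of a fixed vector space of dimension $D\le N(d+1)^m$. Both families of events in $\mathcal L$ therefore have VC dimension $O(D)$. The expected uniform deviation of their empirical frequencies is $O(\sqrt{D/n})=O(\eta)$. $\square$

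*Proof of Theorem 1.* Theorems 3 and 10 give
$$\mathbb E\,\epsilon_{\mathcal T}(H)\le(1+2\Lambda)(\nu+O(\eta))/\alpha.$$
We have $\Lambda\le4+128(\sigma/\gamma)^2\ln(1/\eta)$. For large $C_0$, the term involving $\eta$ is at most $\varepsilon$. All the programs have size $n^{O(1)}=\exp(O(m\ln2d))$, which is the stated time.

If $L=0$ and $\nu=0$, choose $n'=O(d\varepsilon^{-1}\ln(2/\varepsilon))$ so that any hyperplane consistent with $n'$ labeled examples has expected error at most $\varepsilon/2$. Run TrimSL with accuracy $\varepsilon/(2n')$ and let $H$ label $n'$ fresh points. All these labels are correct except with probability at most $\varepsilon/2$. Find a consistent hyperplane by linear programming, and return any hyperplane if there is none. $\square$

## 7. The Cost of a Rotation

We now show that the dependence on $\kappa^2$ is needed already for hyperplanes. The obstacle is computational. By Theorem 3 and the VC bound, minimizing the empirical loss over hyperplanes needs only polynomially many examples.

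### 7.1. Statistical Query Algorithms

A statistical query of tolerance $\vartheta\le1$ returns $\mathbb E\varphi(X)$ up to $\pm\vartheta$, for a function $\varphi:\mathbb R^d\to[-1,1]$ chosen by the algorithm. The next instance is a high-dimensional analogue of the rotation experiment of Habrard et al. (2016).

**Theorem 11.** For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $d\ge1/c$, $\rho\le1/2$ and $0<\gamma\le c\rho$. There are a source distribution, a source hyperplane $h_S$ with no source error, and a family of targets such that:

- Each target is a rotation of the source by the angle $\rho$. It satisfies Definition 3 with $K=2$, $\sigma^2=2$, $\alpha=1/2$, $L=0$, $p=1$ and $\nu=0$.
- Let $\vartheta\ge\exp(-c\rho^2/\gamma^2)$. Consider an algorithm that knows the source and makes at most $\vartheta^2e^{cd}$ queries of tolerance $\vartheta$ to the unlabeled target. For some target and some valid answers, its expected error is at least $(1-\delta)\,\epsilon_{\mathcal T}(h_S)$.

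*Proof.* Put $\zeta=\delta/8$, $\Omega=\zeta/(2\gamma)$ and $I=[-\gamma,\gamma]$.

*A gap with no low frequencies.* Let $W$ be the integrable even function whose Fourier transform is 1 on $[-\Omega,\Omega]$, vanishes outside $[-2\Omega,2\Omega]$, and is linear in between. Then $\|W\|_\infty\le3\Omega/(2\pi)\le\Omega/2$. So $\|W*u\|_\infty\le(\zeta/2)\|u\|_\infty$ for every $u$ supported on $I$.

By contraction, the equation $u=\mathbf 1_I\,(1+W*u)$ has an even solution with $\|u\|_\infty\le2$. Put $g=u-W*u$. Then $g=1$ on $I$ and $|g|\le\zeta$ elsewhere. Its Fourier transform vanishes on $[-\Omega,\Omega]$ and is bounded by $4\gamma$. Let $G_1$ be a standard normal variable. For every real $a$ and every $s\ge\rho/2$,
$$|\mathbb Eg(a+sG_1)|\le\frac{4\gamma}{2\pi}\int_{|\xi|\ge\Omega}e^{-s^2\xi^2/2}\,d\xi\le\exp\Big(-\frac{\zeta^2\rho^2}{32\gamma^2}\Big)=:\Delta.\tag{6}$$

*The domains.* For a unit vector $w$, let $\mathcal T_w$ have label $\operatorname{sgn}\langle w,x\rangle$ and density $(1-g(\langle w,x\rangle))/Z_0$ with respect to the standard Gaussian. By (6), $|Z_0-1|\le\Delta$. The margin is $\gamma$.

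A standard Gaussian restricted to a halfspace has Poincaré constant at most 1. Each class differs from such a law by a density factor in $[1-\zeta,1+\zeta]$, up to normalization. Its Poincaré constant is therefore at most $(1+\zeta)/(1-\zeta)\le2$.

The source is $\mathcal T_{e_1}$, with $h_S=\operatorname{sgn}x_1$ and $V=\mathbb Re_1$. Take a symmetric set $\mathcal V$ of at least $e^{c_0d}$ unit vectors orthogonal to $e_1$, with pairwise inner products at most $1/2$, where $c_0>0$ is absolute. The targets are $\mathcal T_{w_v}$ with $w_v=e_1\cos\rho+v\sin\rho$ and $v\in\mathcal V$. By symmetry, $h_S$ has the same error on every target and on both classes. This error satisfies
$$\epsilon_0\le\frac{(1+\zeta)\rho}{\pi Z_0}\le\frac14,$$
so $\alpha=1/2$ is valid.

*Queries reveal little.* Write $g_v(x)=g(\langle w_v,x\rangle)$, and take expectations under the Gaussian. For $v\ne v'$ we have $0\le\langle w_v,w_{v'}\rangle\le1-\frac12\sin^2\rho$. Given $\langle w_v,G\rangle$, the variable $\langle w_{v'},G\rangle$ thus has standard deviation at least $\rho/2$. By (6), $|\mathbb Eg_vg_{v'}|\le\Delta$.

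For small $c$ we have $\vartheta\ge6\sqrt\Delta$. Suppose that a query $\varphi$ satisfies $|\mathbb E\varphi g_v|>\vartheta/4$ for $k$ vectors $v$. Cauchy–Schwarz applied to the signed sum of these $g_v$ gives $k^2\vartheta^2/16\le k+k^2\Delta$, so $k\le32/\vartheta^2$. For every other $v$,
$$|\mathbb E_{\mathcal T_{w_v}}\varphi-\mathbb E\varphi|\le(\Delta+\vartheta/4)/Z_0\le\vartheta.$$

Let the oracle return the Gaussian expectation whenever this is valid, and the exact value otherwise. Fix the coins of the algorithm. It then returns one and the same classifier on all but $32e^{cd}$ targets. For small $c$, the exceptions meet at most a $\delta/4$ fraction of the pairs $\{v,-v\}$.

*The error.* The labels of $w_v$ and $w_{-v}$ differ on a set of Gaussian measure $2\rho/\pi$. Removing the two gaps costs at most $2\gamma$, and on what remains both densities are at least $(1-\zeta)/Z_0$. Any classifier therefore has, on these two targets, average error at least
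$$\frac{1-\zeta}{Z_0}\Big(\frac\rho\pi-\gamma\Big)\ge(1-2\zeta)\Big(1-\frac{\pi\gamma}\rho\Big)\epsilon_0\ge\Big(1-\frac\delta2\Big)\epsilon_0 .$$
Averaging over the pairs and the coins finishes the proof. $\square$

### 7.2. Arbitrary Algorithms

In the *continuous LWE* problem in dimension $D$, one receives pairs $(x,z)$ with $x\sim N(0,I_D)$. One must decide whether $z$ is uniform on $[0,1)$ and independent of $x$, or
$$z=\sqrt D\,\langle v,x\rangle+e\bmod1,$$
where $v$ is a hidden random unit vector and $e\sim N(0,1/D)$. Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. No algorithm with running time $\exp(D^{1-\Omega(1)})$ is known to us.

**Theorem 12.** Suppose that, for some $c\in(0,1]$, an algorithm attains the guarantee of Theorem 1 for $L=0$, $p=1$, $\nu=0$ in time $\exp(\kappa^{2-c}\ell^{O(1)})$. Then continuous LWE can be solved in time $\exp(D^{1-c/2}\ln^{O(1)}D)$.

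*Proof.* Given $(x,z)$, draw $x_0\sim N(0,1)$ and keep $X=(x_0,x)$ if $z+\sqrt Dx_0\bmod1$ lies in $[1/4,3/4]$. In the hidden-vector case, this phase equals $\sqrt{2D}\langle w,X\rangle+e$ modulo 1, where $w=(1,v)/\sqrt2$.

Condition on $|e|\le1/8$ and on the integer part $j$ of $\sqrt{2D}\langle w,X\rangle+e$ satisfying $|j|\le D$. This changes each example by $e^{-\Omega(D)}$ in total variation, which is negligible for the number of examples used.

For each $j$, the density of the kept points is a Gaussian density times a log-concave function of $\langle w,X\rangle$. By the Brascamp–Lieb inequality, it is a 1-cluster. It is supported on $\sqrt{2D}\langle w,X\rangle\in[j+1/8,j+7/8]$. So the label $\operatorname{sgn}\langle w,X\rangle$ is constant on each cluster and has margin $\gamma=1/(8\sqrt{2D})$. Given $\langle w,X\rangle=s$, we have $x_0\sim N(s/\sqrt2,1/2)$. Hence $h_S=\operatorname{sgn}x_0$ has advantage $\alpha=\Omega(D^{-1/2})$ on every cluster.

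Run the learner within its time bound, with $V$ the $x_0$-axis, $\rho=1$ and $\varepsilon=1/(10D^2)$. Then $\kappa=O(\sqrt D)$ and $\ell=O(\ln D)$. Use its output to label $D^2$ fresh kept points. Accept if a hyperplane through the origin separates them with margin $\gamma$, which is a convex feasibility test.

In the hidden-vector case, all labels are correct with probability at least $9/10-o(1)$, and we accept. In the other case, the points are i.i.d. standard Gaussian. Each central slab of half-width $\gamma$ has mass $\Omega(D^{-1/2})$, and slabs have VC dimension $O(D)$. With high probability every such open slab contains one of the points, and we reject. $\square$

## 8. Discussion about Generalization Guarantees

Habrard et al. (2016) sought a bound on the target risk involving a source term, a target margin term, a divergence and an ideal joint error, with no dependence on the number of voters. Under Definition 3, Theorem 3 needs only the first two kinds of terms, and Theorem 10 shows that they can be minimized at a cost independent of the number of voters. Some link to the source such as Condition 3 is unavoidable, since negating all target labels preserves Conditions 1 and 2. These results concern TrimSL, and we make no claim about the risk of SLDAB itself.

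Theorem 10 allows arbitrary labels, so it also applies to supervised learning.

**Corollary 13.** Let $(X,z)$ have an isotropic log-concave marginal on $\mathbb R^d$ and arbitrary labels. In time $\exp(O(\varepsilon^{-2}\ln^7(3d/\varepsilon)))$, one can find a randomized classifier whose expected error exceeds that of the best halfspace by at most $\varepsilon$.

*Proof.* Apply Theorem 10 with $K=1$, $\sigma^2=O(\ln2d)$, $L=0$, $V=\{0\}$, $\rho=\alpha=1$, $\Lambda=0$ and $\gamma=\varepsilon/4$. Let $y$ be the prediction of any fixed halfspace. An isotropic log-concave density on the line is at most 1, so Condition 2 holds with $\nu=2\gamma=\varepsilon/2$. $\square$

The power $\varepsilon^{-2}$ matches the statistical query lower bound for Gaussian marginals (Diakonikolas et al., 2021).

## 9. Conclusion

Under the cluster assumption, a source hypothesis barely better than chance can be turned into an arbitrarily accurate target classifier without target labels. The cost is $\exp(\tilde O(p+\kappa^2))$ for votes of any size and for networks of constant depth. The power of $\kappa$ cannot be lowered by statistical query algorithms, nor by any algorithm unless continuous LWE has a subexponential one.

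The bounds match only up to polylogarithmic factors in the exponent. Even for constant $\kappa$, TrimSL takes quasi-polynomial time and as many unlabeled examples, so it is not a practical method. Removing these factors, and reducing the sample size to a polynomial, remain open.
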